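\documentclass[11pt,reqno]{amsart}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title[Resetting by one open-loop pulse]{Resetting to a stable fixed point by one open-loop pulse in complete, controllable and dissipative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a smooth control system whose unforced dynamics is dissipative and has a linearly stable fixed point, possibly together with other attractors. We ask how many initial states can be sent to the fixed point by one and the same open-loop pulse. On $\R^n$, if the vector fields are complete and the system is controllable, we prove that for every probability distribution of initial states some pulse resets all but an arbitrarily small fraction. Nothing is assumed about the simultaneous motion of several states. Under the same assumptions on any connected manifold, the system is a finite tower of proximal extensions and finite coverings, and the supremum of the fractions that can be guaranteed is the reciprocal of the product of the covering degrees. For systems that are only forward complete, the first conclusion holds if each state can be reset individually and a two-point bracket condition is satisfied. For the bistable Bonhoeffer--van der Pol model, an amplitude bound that permits stopping the oscillation at one phase therefore permits stopping it at nearly all phases with one pulse.
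\end{abstract}

\maketitle

\section{Problems and main theorems}

Moving a multistable system from an unwanted attractor to a rest state by a transient stimulus is a classical task in neuroscience. For the Bonhoeffer--van der Pol (BvP) model, optimal stimuli are computed in \cite{CP} for a known initial state. Since the state is often unknown, \cite{CSP} searches numerically for stimuli that work regardless of the phase on a limit cycle.

Nakamura \cite[Problem 1]{Nakamura} posed the question for a general differential equation. He asked for a decaying control $\chi$ such that the set $U(\chi)$ of states brought to rest meets a given attractor, and he asked whether $U(\chi)$ can have large measure. In the plane he obtained controls from the extremals of a negatively discounted problem and studied the successful pairs of state and costate. There the control changes with the initial point, and the size of $U(\chi)$ for one fixed $\chi$ remained open. We address this question in every dimension.

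Let $M$ be a connected manifold, and let $F_u$, $u\in\Omega$, be smooth forward complete vector fields on $M$. The set $\Omega$ is arbitrary and has a distinguished element $0$. We consider
\[
(\ast)\qquad \dot z=F_{\chi(t)}(z),
\]
where $F:=F_0$ has a stable fixed point $o$. The model case is $\dot z=F(z)+\chi(t)b$ on $\R^n$, with a scalar input that may be bounded. A \emph{pulse} is a piecewise constant function $\chi:[0,\infty)\to\Omega$ with finitely many switches and with $\chi(t)=0$ for large $t$. Let $U(\chi)$ be the open set of initial states whose solution converges to $o$.

\begin{problem}\label{p1}
Given a Borel probability measure $\mu$ on $M$ and $\varepsilon>0$, is there a pulse with $\mu(U(\chi))>1-\varepsilon$?
\end{problem}

Controllability provides a pulse for each state separately. These pulses cannot simply be concatenated, because the pulse that resets a second state may throw the first one out of the basin of $o$. Our first theorem says that on $\R^n$ the conflict can always be resolved. The assumptions are stated precisely in Section \ref{not}: (A1) is dissipativity of $F$ and linear stability of $o$, (A2) is controllability, and (A3) is completeness in both time directions.

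\begin{maintheorem}\label{thA}
Let $M=\R^n$ and assume {\rm(A1)--(A3)}. For every Borel probability measure $\mu$ and every $\varepsilon>0$ there is a pulse $\chi$ with
\[
\mu(U(\chi))>1-\varepsilon .
\]
In particular, $U(\chi)$ can be made to contain any given finite set, together with all of a given ball except a set of Lebesgue measure less than $\varepsilon$.
\end{maintheorem}

If $F$ has a second attractor with an open basin, then $\varepsilon$ cannot be removed (Appendix \ref{appB}). On other manifolds the answer to Problem \ref{p1} can be negative. For $\dot\phi=-\sin k\phi+\chi$ on the circle, $k$ equally spaced states stay equally spaced, so at most one of them is reset. This leads to a second problem.

\begin{problem}\label{p2}
Determine the \emph{reset fraction} $\displaystyle\theta:=\inf_\mu\sup_\chi\mu(U(\chi))$.
\end{problem}

A \emph{factor map} is a surjective submersion $p:M\to N$ under which every $F_u$ projects to a vector field on $N$. It is \emph{prime} if it is not invertible and is not a composition of two non-invertible factor maps. It is \emph{proximal} if any two points in the same fibre can be reset by a common pulse.

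\begin{maintheorem}\label{thB}
Let $M$ be any connected manifold and assume {\rm(A1)--(A3)}. Then there is a finite chain of prime factor maps
\[
M=M_0\to M_1\to\cdots\to M_l=\{\text{point}\}.
\]
In every such chain, each map is either proximal or a finite covering. If $k_1,\dots,k_e$ are the degrees of the coverings in the chain, then
\[
\theta=\frac1{k_1\cdots k_e}.
\]
In particular, $\theta=1$ if and only if every factor map defined on $M$ has connected fibres.
\end{maintheorem}

Polynomial models such as the BvP model blow up in backward time, and with small inputs they are not controllable. The next theorem covers them. Here (A2)$'$ says that each state can be reset individually, and (A4) is the bracket condition for pairs of distinct states.

\begin{maintheorem}\label{thC}
Let the fields $F_u$ be forward complete on a connected manifold, and assume {\rm(A1), (A2)$'$} and {\rm(A4)}. Then $\theta=1$.
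\end{maintheorem}

The closest earlier results assume something about the motion of several points. Agrachev and Sarychev \cite{AS} steer ensembles of states for driftless systems, under a bracket condition on the product space or a bracket approximation condition. For random flows, Baxendale \cite{Baxendale} and Newman \cite{Newman} deduce synchronization from local stability and the hypothesis that any two points can be moved closer together. The criteria of \cite{FGS} are verified there for classes of equations with nondegenerate additive noise. Theorems \ref{thA} and \ref{thB} have no multi-point hypothesis, and they allow drift, bounded inputs and any number of inputs.

On the circle, Antonov's theorem \cite{Antonov} says that random orientation-preserving homeomorphisms acting minimally in both time directions are conjugate to rotations or synchronize up to a finite covering. Theorem \ref{thB} is a counterpart in all dimensions for control systems with a stable fixed point, and to our knowledge it is new. Its form recalls the proximal-isometric towers of topological dynamics \cite{EGS}, but our tower is finite, smooth, and made of factors of the system itself.

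The proofs borrow three ideas. Local contraction produces finitely many clusters, as in Le Jan's work \cite{LeJan}. Maximal sets of states that cannot be merged are used as in the road colouring problem \cite{Trahtman}. Repeated averaging over submanifolds is smoothing under a bracket condition, as for Radon transforms \cite{CNSW}. The arguments give no bound on the duration or energy of the pulse.

\subsection{Notations and assumptions}\label{not}

Manifolds are smooth, Hausdorff, second countable and without boundary. Submanifolds are embedded unless stated otherwise. On a zero-dimensional manifold, ``almost every'' means ``every''. We write $e^{tX}$ for the flow of $X$, and $B$ for the basin of $o$ under $F$. Let $S$ be the set of words
\[
g=e^{t_kF_{u_k}}\cdots e^{t_1F_{u_1}},\qquad t_i\ge0,\quad u_i\in\Omega .
\]
Each word acts on $M$ as an injective local diffeomorphism, and the sets $U(\chi)$ are exactly the sets $g^{-1}(B)$ with $g\in S$. For complete fields, $G$ denotes the words with arbitrary real times. Words also act on factors, on coverings, diagonally on products, and by their derivatives on bundles. We put
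\[
\g:=\operatorname{span}\{g^*F_u : g\in S,\ u\in\Omega\}.
\]
Thus $g^*\g\subset\g$ for $g\in S$. In the complete case the flow of each $g^*F_u$ lies in $G$.

A pair $(x,y)$ is \emph{proximal} if the closure of $S(x,y)$ meets the diagonal $\Delta\subset M^2$, and \emph{distal} otherwise. A \emph{clique} is a set in which any two distinct points are distal. The assumptions are the following.

\begin{itemize}
\item[(A1)] $F(o)=0$, and all eigenvalues of $DF(o)$ have negative real part. There is a compact set $K$ such that every compact set $L$ satisfies $e^{tF}L\subset K$ for all large $t$.
\item[(A2)] $Sx=M$ for every $x\in M$.
\item[(A2)$'$] $Sx\cap B\ne\emptyset$ for every $x\in M$.
\item[(A3)] Every $F_u$ is complete.
\item[(A4)] For all $x\ne y$, the vectors $(X(x),X(y))$, with $X$ in the Lie algebra generated by the $F_u$, fill $T_xM\oplus T_yM$.
\end{itemize}
The results from geometric control theory that we quote are stated in Appendix \ref{appA}.

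\section{Proof of Theorem A}

We prepare three lemmas and then deduce Theorem \ref{thA} from Theorem \ref{thB}. The first lemma reduces Problem \ref{p2} to the size of cliques.

\begin{lemma}\label{clique}
Assume {\rm(A1)} and {\rm(A2)$'$}.
\begin{itemize}
\item[(i)] A pair $(x,y)$ is proximal if and only if $gx,gy\in B$ for some $g\in S$. The distal pairs form a closed $S$-invariant set disjoint from $\Delta$. The size of a clique has a finite maximum $d(M)$.
\item[(ii)] For every probability measure $\mu$ there are $g_k\in S$ such that $(g_k)_*\mu$ converges weakly to a probability measure supported on a clique.
\item[(iii)] $\theta=1/d(M)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $gx,gy\in B$, then $e^{tF}g(x,y)\to(o,o)$. Conversely, if $g_k(x,y)\to(z,z)$ and $hz\in B$ with $h\in S$, then $hg_k$ sends both points into $B$ for large $k$. So proximality is an open condition, and the second statement follows. Finitely many sets $g^{-1}(B)$ cover $K$, and each contains at most one point of a clique. Since any finite clique can be moved into $K$, its size is bounded.

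(ii) Let $\mathcal M$ be the closure of $\{g_*\mu:g\in S\}$ in the space of probability measures with the weak topology. It is $S$-invariant. The function $H(\nu):=(\nu\otimes\nu)(\Delta)$ is upper semicontinuous and $S$-invariant. By (A1), for $\nu\in\mathcal M$ a subsequence of $(e^{kF})_*\nu$ converges to a measure supported in $K$. The members of $\mathcal M$ supported in $K$ form a compact set. Hence $H$ attains its maximum over $\mathcal M$ at some $\nu$.

Suppose that two distinct points of $\operatorname{supp}\nu$ are proximal. Then both lie in an open set $W=g^{-1}(B)$. The maps $e^{kF}g$ converge to $o$ pointwise on $W$, so any limit $\nu'$ of $(e^{kF}g)_*\nu$ satisfies
\[
H(\nu')\ge(\nu\otimes\nu)\bigl(\Delta\cup(W\times W)\bigr)>H(\nu).
\]
This contradiction shows that $\operatorname{supp}\nu$ is a clique.

(iii) The limit in (ii) has an atom $x$ of mass at least $1/d(M)$. If $gx\in B$, then $\liminf_k\mu((gg_k)^{-1}B)\ge1/d(M)$. The uniform measure on a largest clique gives the opposite inequality for $\theta$.
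\end{proof}

\begin{lemma}\label{factor}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[(i)] The values of $\g$ span $T_xM$ at every $x$.
\item[(ii)] Factors and finite connected coverings of $M$ satisfy {\rm(A1)--(A3)}.
\item[(iii)] Every factor map $p:M\to N$ is a fibre bundle. It splits as $M\to\hat N\to N$, where the first map is a factor map with connected fibres and the second is a finite covering.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $g\in S$ we have $\g(gx)\subset Dg\,\g(x)$. By (A2) the dimension of $\g(x)$ is therefore constant, and the inclusion is an equality. So the distribution $x\mapsto\g(x)$ is $G$-invariant and contains all $g^*F_u$ with $g\in G$. Since $M$ is one orbit, Theorem \ref{orbit} gives the claim.

(ii) For a factor, use the fixed point $p(o)$, whose linearization is a quotient of $DF(o)$, and the set $p(K)$. Note that every compact subset of $N$ lies in the image of a compact set. For a finite connected covering $\hat M$, use any lift of $o$ and the preimage of $K$. Only (A2) needs an argument. By (i) the $G$-orbits in $\hat M$ are open, so $G$ is transitive. Given $\hat x$ over $x$ and $g\in S$, choose $h\in S$ with $hgx=x$. A power of $hg$ fixes $\hat x$, so $\hat x\in Sg\hat x$. Thus the orbits of $S$ and $G$ coincide.

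(iii) Let $b\in N$, and choose fields $X_1,\dots,X_j$ of the form $g^*F_u$ whose projections are a basis of $T_bN$. The map $(t,y)\mapsto e^{t_1X_1}\cdots e^{t_jX_j}y$, for small $t$ and $y\in p^{-1}(b)$, is a local trivialization. Hence the space $\hat N$ of components of fibres is a covering of $N$. The fibre through $o$ is a closed submanifold, and each of its components is preserved by $e^{tF}$ and so meets $K$. There are therefore finitely many components.
\end{proof}

\begin{lemma}\label{mult}
Assume {\rm(A1)--(A3)}, and let $p:M\to N$ be a factor map. Then $d(M)\ge d(N)$. If $p$ is proximal, then $d(M)=d(N)$. If $p$ is a covering of degree $k$, then $d(M)=k\,d(N)$. Every non-invertible factor map is a composition of finitely many prime ones.
\end{lemma}

\begin{proof}
Proximal pairs project to proximal pairs, so cliques of $N$ lift to cliques of $M$. If $(px,py)$ is proximal, choose $g$ sending both points into the basin of $p(o)$. By (A1), $e^{tF}g(x,y)$ has a limit point, and this pair lies in one fibre. If $p$ is proximal, it follows that $(x,y)$ is proximal. In that case cliques of $M$ project injectively to cliques of $N$.

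Let $p$ be a covering of degree $k$. Distinct points of a fibre are distal because $p$ is injective near $o$. So the full preimage of a clique is a clique, and $d(M)\ge k\,d(N)$. Conversely, let $C\subset M$ be a clique, and apply Lemma \ref{clique}(ii) to the uniform measure on $p(C)$. Since $p$ is proper, along a subsequence the points of $g_jC$ converge to points over a clique of $N$. The limits are pairwise distal, hence distinct, and so $|C|\le k\,d(N)$.

Finally, a non-invertible factor map either lowers the dimension or is a finite covering that lowers $d$. Chains of such maps thus have bounded length, and a longest decomposition consists of prime maps.
\end{proof}

\subsection*{Proof of Theorem \ref{thA}}
By Theorem \ref{thB}, it suffices to show that a factor map $\R^n\to N$ has connected fibres. Split it as $\R^n\to\hat N\to N$ by Lemma \ref{factor}. The first map is a bundle with a connected fibre $Y$, so $\hat N$ is simply connected. If the covering $\hat N\to N$ is not trivial, its finite deck group contains a group $\Gamma$ of prime order $\ell$, which acts freely on $\hat N$.

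We use the argument of Borel and Serre \cite{BS}, with coefficients in $\mathbb F_\ell$. Let $a$ and $b$ be the highest degrees in which the manifolds $\hat N$ and $Y$ have nonzero homology. In the Serre spectral sequence, the term $H_a(\hat N)\otimes H_b(Y)$ survives. Since $\R^n$ is contractible, $a=b=0$. Thus $\hat N$ is acyclic, and $H_*(\hat N/\Gamma)=H_*(\Gamma)$ is nonzero in every degree. This is impossible for a manifold, so $\theta=1$. For the last statement of the theorem, let $\mu$ be a mixture of the uniform measures on the finite set and on the ball. \qed

\section{Proof of Theorem B}

We assume (A1)--(A3) throughout this section. The main task is to show that a prime factor map with fibres of positive dimension is proximal. Lemma \ref{clique}(ii) colours most of a fibre so that most cliques of the largest size receive each colour exactly once. Lemma \ref{smooth} shows that this is impossible on a connected fibre if the cliques can move in enough directions. If they cannot, there is an invariant foliation, and Lemma \ref{fol} turns it into a factor.

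Let $p:M\to N$ be a factor map with connected fibres of dimension $r\ge1$, and let $Y$ be the fibre through $o$. Let $m$ be the largest size of a clique contained in one fibre. Let $Q\subset M^m$ be the closed $S$-invariant set of ordered cliques of size $m$ contained in one fibre, and put $Q_Y:=Q\cap Y^m$. This set is nonempty by (A2). We write $\pi_1,\dots,\pi_m$ for the coordinate projections.

A \emph{family of cliques} is a smooth map $\zeta=(\zeta_1,\dots,\zeta_m):O\times V\to Y^m$ with values in $Q_Y$ and with $\zeta_1(y,v)=y$. Here $O\subset Y$ is open and $V$ is open in a Euclidean space. A point $y$ of a submanifold $Z\subset Y$ is \emph{spreading} if there are such a family, with $y\in O$, and a point $v\in V$ for which
\[
\operatorname{rank}_{(y,v)}\bigl(\zeta_j|_{(Z\cap O)\times V}\bigr)>\dim Z\qquad(j=2,\dots,m).
\]

\begin{lemma}\label{smooth}
If almost every point of every submanifold $Z\subset Y$ with $\dim Z<r$ is spreading, then $m=1$.
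\end{lemma}

\begin{proof}
Suppose that $m\ge2$. For a finite signed measure $\nu$ on $Y$, define the seminorm
\[
\|\nu\|:=\inf_\sigma\Bigl\|\nu-\sum_{i=1}^m(\pi_i)_*\sigma\Bigr\|_{TV},
\]
where $\sigma$ runs over the finite signed measures on $Q_Y$ and $\|\tau\|_{TV}=|\tau|(Y)$.

\emph{Step 1: the map $y\mapsto\delta_y$ is continuous for $\|\cdot\|$.} We prove the following statement for $k=r,r-1,\dots,0$.
\begin{itemize}
\item[$(P_k)$] Let $D$ be open in a Euclidean space, and let $f_a:D\to Y$ be jointly smooth in the variable and in a parameter $a$ near $0\in\R^r$. If $f_0$ has rank at least $k$ everywhere, then $\|(f_a)_*\beta-(f_0)_*\beta\|\to0$ as $a\to0$, for every $\beta\in L^1(D)$.
\end{itemize}
The claim is $(P_0)$ with $D$ a point. Since $\|\cdot\|\le\|\cdot\|_{TV}$, the densities $\beta$ for which the conclusion holds form a closed subspace of $L^1(D)$. So it suffices to show that almost every $w\in D$ has a neighbourhood such that the conclusion holds for smooth $\beta$ supported there.

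For $k=r$, complete $f_a$ by some of the coordinates of $D$ to a local diffeomorphism depending smoothly on $a$. By change of variables, $(f_a)_*\beta$ has a density that is jointly continuous in $(a,y)$ and supported in a fixed compact set. This gives convergence in total variation.

Now let $k<r$ and assume $(P_{k+1})$. Locally we may write $w=(w',w'')$ with $w'\in\R^k$, so that $f_0$ embeds each slice $\{w''=\text{const}\}$. Consider the points $w$ for which there are a family $\zeta$ and a point $v$ such that all the maps
\[
f^j_a(w,v):=\zeta_j(f_a(w),v),\qquad j=2,\dots,m,
\]
have rank at least $k+1$ at $(w,v)$ when $a=0$. These points form an open set. By hypothesis it has full measure in each slice, and hence full measure. Take $\beta$ supported near such a point $w$, and a probability density $\beta'$ supported near $v$. The image of $\beta\otimes\beta'$ under $(w,v)\mapsto\zeta(f_a(w),v)$ is a measure on $Q_Y$. Therefore
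\[
\Bigl\|(f_a)_*\beta+\sum_{j=2}^m(f^j_a)_*(\beta\otimes\beta')\Bigr\|=0
\]
for all small $a$. Applying $(P_{k+1})$ to each $f^j_a$ proves $(P_k)$.

\emph{Step 2: the contradiction.} Since $Y$ is connected and $m\ge2$, Step 1 gives points $y_0,\dots,y_J\in Y$ such that $(y_0,y_J)$ is distal and
\begin{equation}\label{rel}
\delta_{y_h}-\delta_{y_{h-1}}=\sum_i(\pi_i)_*\sigma_h+\tau_h,\qquad\|\tau_h\|_{TV}<1\qquad(h=1,\dots,J).
\end{equation}
Let $\mu$ be the probability measure proportional to $\sum_{h=0}^J\delta_{y_h}+\sum_{h,i}(\pi_i)_*|\sigma_h|$. By Lemma \ref{clique}(ii), some sequence $(g_k)_*\mu$ converges to a measure whose support is a clique $C$. Each $p_*(g_k)_*\mu$ is a Dirac mass, so $C$ lies in one fibre and $|C|\le m$. Choose disjoint open neighbourhoods $W_c$ of the points $c\in C$, none of which contains a distal pair. Then $\mu(g_k^{-1}\bigcup_cW_c)\to1$. After passing to a subsequence, all $g_ky_0$ lie in one of these neighbourhoods, say $W$.

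Put $\psi_k:=1_W\circ g_k-1/m$. If $\mathbf z\in Q_Y$ and all $g_kz_i$ lie in $\bigcup_cW_c$, then they lie in different sets $W_c$, of which there are at most $m$. So exactly one lies in $W$, and $\sum_i\psi_k(z_i)=0$. The remaining $\mathbf z$ have $|\sigma_h|$-measure tending to zero. Integrating $\psi_k$ against \eqref{rel} gives
\[
\limsup_k|\psi_k(y_h)-\psi_k(y_{h-1})|\le\|\tau_h\|_{TV}<1 .
\]
These differences are integers, so they vanish for large $k$. Then $g_ky_0$ and $g_ky_J$ both lie in $W$, although they are distal.
\end{proof}

We identify a foliation with its tangent distribution, and we allow rank zero.

\begin{lemma}\label{fol}
Let $\cF$ be a $G$-invariant foliation of $M$. Write $x\approx y$ if the fields of $\g$ that are tangent to $\cF$ at $x$ are the same as those tangent to $\cF$ at $y$. Then $\approx$ is a closed $G$-invariant equivalence relation, and each class is a finite union of leaves. Moreover, the space of leaves $M/\cF$ is a factor of $M$.
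\end{lemma}

\begin{proof}
Let $c$ be the codimension of $\cF$. By Lemma \ref{factor}(i), $x\approx y$ if and only if the evaluation map $\g\to T_xM/\cF_x\oplus T_yM/\cF_y$ has rank at most $c$. This condition is closed. Since $g^*\g\subset\g$, the relation $x\approx y$ implies $gx\approx gy$ for $g\in S$. The flows of the fields $g^*F_u$ preserve $\cF$, so in a foliation chart each $X\in\g$ projects to a field $\bar X$ on the space of plaques. Hence the classes are unions of leaves.

Let $C$ be the class of $o$. Since $F(o)=0$, the field $F$ is tangent to $\cF$ at every point of $C$. In a chart at $o$, the linearization of $\bar F$ is a quotient of $DF(o)$, so the zero of $\bar F$ is isolated. Thus near $o$ the set $C$ is a single plaque. For any $x$ there is $g\in S$ with $gx=o$, and $g$ maps the class of $x$ into $C$. So that class is a single plaque near $x$. It follows that each class is a closed submanifold whose components are leaves.

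Each component of $C$ is forward invariant under $e^{tF}$ and therefore meets $K$. So $C$ has finitely many leaves. Every $g\in S$ permutes the leaves of $\cF$, and it sends those in the class of $x$ injectively to those in the class of $gx$. By (A2), all classes have the same finite number of leaves. Hence $g$ maps classes onto classes, and $\approx$ is $G$-invariant. By Theorem \ref{quot}, $M/{\approx}$ is a factor. Lemma \ref{factor}(iii) then shows that $M/\cF$ is a factor.
\end{proof}

\begin{proposition}\label{prime}
A prime factor map $p:M\to N$ with fibres of dimension $r\ge1$ is proximal.
\end{proposition}

\begin{proof}
The fibres are connected by Lemma \ref{factor}(iii). By Theorem \ref{quot} and primality,
\begin{equation}\label{pr}
\begin{gathered}
\text{a closed $G$-invariant equivalence relation whose classes lie in fibres of $p$}\\
\text{has either points or whole fibres as its classes.}
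\end{gathered}
\end{equation}
We use induction on $r$, simultaneously for all systems satisfying (A1)--(A3). We distinguish two cases, according to whether there are a finite connected covering $\kappa:\hat M\to M$ and a $G$-invariant foliation $\cF$ of $\hat M$ with
\begin{equation}\label{mid}
0\ne\cF\subsetneq\ker d(p\kappa).
\end{equation}
For $r=1$ there is no such foliation.

\medskip
\noindent\textbf{Case 1: no foliation satisfies \eqref{mid}.} Suppose that $m\ge2$. We verify the hypothesis of Lemma \ref{smooth}, which gives a contradiction. Put $\cT:=\ker dp$.

\emph{Step 1: a manifold of cliques.} Among the submanifolds of $M^m$ contained in $Q$, choose one, $\Lambda$, of the largest dimension. Each $F_u$, acting diagonally, is tangent to $\Lambda$. Otherwise its flow for small positive times would sweep out a submanifold of higher dimension in $Q$. The same applies to $g\Lambda$ for $g\in S$, so all fields of $\g$ are tangent to $\Lambda$. By Lemma \ref{factor}(i), the maps $\pi_i:\Lambda\to M$ are submersions. Their kernels $\cV_i\subset T\Lambda$ all have the same rank $s$.

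For $j\ge2$, let $\cD_j$ be spanned by the sections of $\cV_1$ and $\cV_j$ and their iterated brackets. Replacing $\Lambda$ by an open subset, we may assume that every $\cD_j$ has constant rank, and that $\Lambda\cong O\times V$, where $O\subset M$ is open, $V$ is a ball and $\pi_1$ is the projection. Since $\cD_j$ is involutive and contains $\cV_1$, we have
\[
\cD_j=(d\pi_1)^{-1}(\cF_j)
\]
for a smooth distribution $\cF_j$ on $O$. From $p\pi_1=p\pi_j$ we get $\cF_j\subset\cT$.

We claim that $\cF_j\ne0$. Otherwise $\cV_j=\cV_1$. Then, for $\mathbf z\in\Lambda$, a field of $\g$ vanishes at $z_1$ exactly when it vanishes at $z_j$. So $z_1\approx z_j$ for the foliation of rank zero. By Lemma \ref{fol}, the relation ``$x\approx y$ and $px=py$'' is closed and $G$-invariant and has finite classes. Since $z_1\ne z_j$ and $r\ge1$, this contradicts \eqref{pr}.

\emph{Step 2: transversality.} Let $Z\subset Y$ be a submanifold with $\dim Z<r$. We show that for almost every $y\in Z$ there is $g\in S$ with
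\begin{equation}\label{good}
y\in gO\quad\text{and}\quad(g_*\cF_j)_y\not\subset T_yZ\quad\text{for all }j\ge2 .
\end{equation}
With annihilators taken in $\cT_x^*$, define
\[
\Sigma_x:=\bigcap_{g\in S,\ x\in gO}\ \bigcup_{j=2}^m(g_*\cF_j)_x^\perp\qquad(x\in M).
\]
By (A2), the intersection has at least one term. Decreasing chains of algebraic sets stabilize, so finitely many terms suffice. Hence $\Sigma_x$ is a finite union of proper linear subspaces of $\cT_x^*$.

For $h\in S$, the definition gives $h^*\Sigma_{hx}\subset\Sigma_x$. Choose $h'\in S$ with $h'hx=x$, and let $T$ be the linear automorphism $(h'h)^*$ of $\cT_x^*$. Then $T\Sigma_x\subset h^*\Sigma_{hx}\subset\Sigma_x$. The chain $T^k\Sigma_x$ stabilizes, so $T\Sigma_x=\Sigma_x$. Thus $h^*\Sigma_{hx}=\Sigma_x$, and $\Sigma$ is $G$-invariant.

Consider the pairs $(x,E)$ such that $E\subset\cT_x$ and $E^\perp$ is a maximal linear subspace of $\Sigma_x$. They form a $G$-invariant subset of the Grassmann bundles of $\cT$, with finitely many points over each $x$, and always $E\ne0$. This set consists of finitely many $G$-orbits. By Theorem \ref{orbit} and the trivialization used in Lemma \ref{factor}(iii), each orbit is a finite connected covering $\kappa:\hat M\to M$. It carries the tautological $G$-invariant distribution $E$. The sections of $E$ and their iterated brackets span a $G$-invariant distribution, which has constant rank and is therefore a foliation. This foliation is nonzero and lies in $\ker d(p\kappa)$. By the assumption of Case 1, it equals $\ker d(p\kappa)$.

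Locally on $M$, the subspaces $E$ therefore form finitely many smooth distributions, each of which generates $\cT$ by brackets. By Lemma \ref{dens}, for almost every $y\in Z$ none of them is contained in $T_yZ$. On the other hand, if \eqref{good} fails for every $g$, then $(T_yZ)^\perp\subset\Sigma_y$, and so $T_yZ$ contains one of the subspaces $E$. This proves the claim.

\emph{Step 3: spreading.} Suppose that \eqref{good} holds at $y$. Then it holds, with the same $g$, on a neighbourhood $Z'$ of $y$ in $Z$. Replacing $\Lambda$ by $g\Lambda$, we may take $g$ to be the identity. The submanifold $L:=\pi_1^{-1}(Z')\cong Z'\times V$ of $\Lambda$ has dimension $\dim Z+s$. The distribution $\cV_1$ is tangent to $L$ everywhere, while $\cD_j$ is tangent to it nowhere. By Lemma \ref{dens}, $\cV_j\not\subset TL$ at almost every point of $L$. At such a point the kernel of $d(\pi_j|_L)$ has dimension less than $s$, so its rank exceeds $\dim Z$.

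The parametrization of $\Lambda$, restricted to $(O\cap Y)\times V$, is a family of cliques. By Fubini's theorem, almost every point of $Z'$ is spreading. Countably many such sets $Z'$ cover almost all of $Z$. This completes Case 1.

\medskip
\noindent\textbf{Case 2: some foliation satisfies \eqref{mid}.} Split $p\kappa$ as $\hat M\to\hat N\to N$ by Lemma \ref{factor}(iii). By Lemma \ref{fol}, the first map passes through the factor $\hat M/\cF$, and the fibres of $\hat M/\cF\to\hat N$ have dimension between $1$ and $r-1$. Decompose this map into prime maps, and let $p_1:N_1\to\hat N$ be the last one. Its fibres are connected, being images of fibres of $\hat M\to\hat N$. So their dimension is also between $1$ and $r-1$, and $p_1$ is proximal by induction.

Let $q:\hat M\to N_1$ be the factor map, and put
\[
I(x):=q(\kappa^{-1}(x))\subset N_1\qquad(x\in M).
\]
This finite set depends continuously on $x$ in the Hausdorff sense. It satisfies $I(gx)=gI(x)$, so its size is constant. Consequently,
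\begin{equation}\label{bij}
\text{if $g_kx\to x'$, then a subsequence of $g_k|_{I(x)}$ converges to a bijection $I(x)\to I(x')$.}
\end{equation}
We record three properties.
\begin{itemize}
\item[(a)] The map $I$ is injective. Indeed, the relation $I(x)=I(y)$ is closed and $G$-invariant, and it implies $px=py$. As $x$ runs through a fibre of $p$, the finite sets $I(x)$ cover a fibre of $N_1\to N$, which is infinite. So $I$ is not constant on fibres, and \eqref{pr} applies.
\item[(b)] The map $p_1$ is injective on $I(x)$. Otherwise two points of $I(x)$ are proximal, and they have the same limit under $e^{kF}g$ for some $g\in S$. By (A1), $e^{kF}gx$ has a convergent subsequence, which contradicts \eqref{bij}.
\item[(c)] If $px=py$, then $p_1I(x)=p_1I(y)$. Indeed, on a connected fibre of $p$, the set $p_1I(x)$ varies continuously inside a fixed finite subset of $\hat N$.
\end{itemize}

Let $px=py$. In the closure of $S(x,y)$, choose $(x',y')$ with $|I(x')\cap I(y')|$ as large as possible. Then $px'=py'$. Suppose that $x'\ne y'$. By (a), (b) and (c), there are $a\in I(x')\setminus I(y')$ and $b\in I(y')$ with $p_1a=p_1b$. Choose $g\in S$ such that $e^{kF}ga$ and $e^{kF}gb$ have the same limit. Along a subsequence, $e^{kF}g(x',y')$ converges to a pair $(x'',y'')$ in the closure of $S(x,y)$. By \eqref{bij}, along a further subsequence the point $a$ and the points of $I(x')\cap I(y')$ have distinct limits, and all these limits lie in $I(x'')\cap I(y'')$. This contradicts maximality. Hence $x'=y'$, and $(x,y)$ is proximal.
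\end{proof}

\subsection*{Proof of Theorem \ref{thB}}
A chain of prime maps exists by Lemma \ref{mult}. A prime map with zero-dimensional fibres is a finite covering by Lemma \ref{factor}, and any other prime map is proximal by Proposition \ref{prime}. Lemma \ref{mult} gives $d(M)=k_1\cdots k_e$, and Lemma \ref{clique}(iii) gives the formula for $\theta$.

If $M_i\to M_{i+1}$ is a covering of degree at least two, then $M\to M_{i+1}$ has disconnected fibres. Conversely, if $M\to N$ has disconnected fibres, then $d(M)\ge d(\hat N)\ge2$ by Lemmas \ref{factor} and \ref{mult}. \qed

\section{Proof of Theorem C}

Under (A4), the points of a suitable clique can be moved independently, and no factors are needed. The argument adapts the comparison in \cite{Trahtman} of two maximal cliques that differ in one point.

Suppose that $d:=d(M)\ge2$. Apply Lemma \ref{clique}(ii) to the uniform measure on a finite set. Some $g\in S$ then maps this set into a union of at most $d$ open sets, none of which contains a distal pair. So every finite set can be coloured with $d$ colours in such a way that distal points have different colours. By compactness of $\{1,\dots,d\}^M$, there is such a colouring $c$ of all of $M$.

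Move one point of a largest clique into $B$ and take a limit under $e^{tF}$. This gives a clique $(x_1,\dots,x_d)$ with $x_1=o$. By (A4) and Theorem \ref{krener}, any distal pair can be moved into the interior of the set of distal pairs. This interior is $S$-invariant, since the maps in $S$ are open. Treating the pairs $(x_i,x_j)$ one after another, we obtain $g\in S$ and open sets $O_i\ni gx_i$ such that every point of $O_1\times\cdots\times O_d$ is an ordered clique. The same is true of $hO_1\times\cdots\times hO_d$ for $h\in S$.

The colours of $d-1$ points of such a clique determine the colour of the last one. Hence $c$ is constant on each $hO_i$. It is therefore locally constant on the open $S$-invariant set $\bigcup_{h,i}hO_i$, and constant along every controlled trajectory that starts there. Now steer a point of $O_2$ into $B$, wait until it enters the neighbourhood $g^{-1}(O_1)$ of $o$, and apply $g$. This trajectory leads from $O_2$ to $O_1$, which have different colours. The contradiction shows that $d=1$, and so $\theta=1$. \qed

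\begin{remark}
For $\dot z=F(z)+\chi b$ on $\R^n$, with $b\ne0$ and $\Omega=[-\alpha,\alpha]$, $\alpha>0$, condition (A4) holds for a residual set of $F$ in the Whitney $C^\infty$ topology. The Lie algebra contains the directional derivatives $\partial_b^kF$. The $2n\times4n$ matrix with columns $(\partial_b^kF(x),\partial_b^kF(y))$, $0\le k<4n$, loses rank in codimension $2n+1$, so multijet transversality applies as in \cite{AS}.
\end{remark}

\section{Application to the Bonhoeffer--van der Pol model}

We stimulate only the voltage variable and bound the amplitude:
\begin{equation}\label{bvp}
\begin{cases}
\dot x=c(x-x^3/3+y-r)+\chi(t),\\
\dot y=-(x-a+by)/c,
\end{cases}
\qquad|\chi(t)|\le\alpha,
\end{equation}
where $b,c,\alpha>0$ and $a,r\in\R$. We take the bistable phase portrait considered in \cite{Nakamura} as a hypothesis.

\begin{proposition}\label{app}
Suppose that the unforced system has a linearly stable fixed point $o$ and a stable limit cycle $\gamma^s$, and that the union of their basins is dense. If some pulse of amplitude at most $\alpha$ resets one point of $\gamma^s$, then for every probability measure $\mu$ on $\R^2$ and every $\varepsilon>0$ there is a pulse of amplitude at most $\alpha$ with $\mu(U(\chi))>1-\varepsilon$.
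\end{proposition}

\begin{proof}
We check the assumptions of Theorem \ref{thC}.
\begin{itemize}
\item[(A1)] The derivative of $(x^2+c^2y^2)/2$ along \eqref{bvp} is
\[
c(x^2-x^4/3-rx+ay-by^2)+x\chi .
\]
It tends to $-\infty$ at infinity, uniformly for $|\chi|\le\alpha$. This gives forward completeness and the set $K$.
\item[(A4)] The Lie algebra contains $F$, $\partial_x$ and $[\partial_x,[\partial_x,F]]=-2cx\,\partial_x$. It therefore contains the components of $F$ in the eigenspaces of $\operatorname{ad}(x\partial_x)$. Those for the eigenvalues $-1$ and $1$ are $c(y-r)\partial_x$ and $-c^{-1}x\,\partial_y$. The fields $\partial_x$, $x\partial_x$, $y\partial_x$ and $x\partial_y$ generate all affine vector fields, and these take arbitrary values at two distinct points.
\item[(A2)$'$] The set of states that can be reset is open and contains a point of $\gamma^s$. Every orbit attracted by $\gamma^s$ passes arbitrarily close to that point, so the set contains both basins. By Theorem \ref{krener}, every state can be steered into their dense union.\qedhere
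\end{itemize}
\end{proof}

The controls constructed in \cite{Nakamura} are not pulses. However, a bounded control that takes a point of $\gamma^s$ to $o$ can be cut off once the state is in $B$, and then approximated by a pulse with the same bound. So any such control verifies the hypothesis of Proposition \ref{app}. Taking $\mu$ to be the uniform distribution of phases, we see that ignorance of the phase requires no additional amplitude, provided that an arbitrarily small probability of failure is accepted.

\appendix

\section{Tools from geometric control theory}\label{appA}

In the three theorems below, the $F_u$ are smooth vector fields on a manifold $P$.

\begin{theorem}[Orbit theorem \cite{Sus73}]\label{orbit}
If the fields are complete, each $G$-orbit is a connected immersed submanifold on which the flows act smoothly. Its tangent space at $x$ is spanned by the vectors $(g^*F_u)(x)$ with $g\in G$ and $u\in\Omega$.
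\end{theorem}

\begin{theorem}[Sussmann \cite{Sus75}]\label{quot}
Suppose that the fields are complete and that $G$ acts transitively on $P$. If $R$ is a $G$-invariant equivalence relation that is closed in $P\times P$, then $P/R$ is a Hausdorff smooth manifold and $P\to P/R$ is a submersion. In particular, it is a factor map.
\end{theorem}

\begin{theorem}[Krener \cite{Krener}]\label{krener}
If the Lie algebra generated by the $F_u$ spans every tangent space, then the set reachable in forward time from any point has nonempty interior.
\end{theorem}

The last tool is familiar from the study of characteristic points of H\"ormander vector fields; compare \cite{Derridj}.

\begin{lemma}\label{dens}
Let $L\subset P$ be a submanifold, and let $E\subset L$ be the set where finitely many given smooth vector fields are all tangent to $L$. Then at almost every point of $E$, with respect to the volume of $L$, all their iterated brackets are tangent to $L$.
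\end{lemma}

\begin{proof}
Suppose that $X$ and $X'$ are tangent to $L$ almost everywhere on $E$, and let $f$ be one of the local defining functions of $L$. Then $(X'f)|_L$ vanishes almost everywhere on $E$. The differential of a smooth function vanishes almost everywhere on its zero set, so $XX'f=0$ almost everywhere on $E$. The same holds for $X'Xf$. Thus $[X,X']$ is tangent almost everywhere on $E$. We conclude by induction, since there are countably many brackets.
\end{proof}

\section{Examples and the role of the assumptions}\label{appB}

\emph{A class covered by Theorem \ref{thA}.} Consider $\dot z=Az+h(z)+\chi b$ with $\chi\in\R$, where $A$ is a stable matrix, $(A,b)$ is controllable, and $h$ is smooth and bounded. The fields are complete and $F$ is dissipative. Choose piecewise constant controls $\chi_v$ on $[0,1]$, linear in $v\in\R^n$, with $\int_0^1e^{(1-t)A}b\,\chi_v(t)\,dt=v$. For a fixed initial state, the endpoint is $v$ plus a bounded continuous function of $v$. Brouwer's theorem gives (A2). So Theorem \ref{thA} applies to every linearly stable fixed point, whatever the other attractors are.

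\emph{The error $\varepsilon$ is necessary.} Suppose that $F$ has another attractor with an open basin $B'$. Under (A3), the set $U(\chi)=g^{-1}(B)$ misses the nonempty open set $g^{-1}(B')$. So $\mu(U(\chi))<1$ for every pulse if $\mu$ has full support.

\emph{Dissipativity is necessary.} The system $\dot x=-\sin x+\chi$ on $\R$ is complete and controllable, and $0$ is linearly stable. But the states $x$ and $x+2\pi$ are never reset together.

\emph{In Theorem \ref{thA}, {\rm(A2)} cannot be replaced by {\rm(A2)$'$}.} For $z=(x,y)$ put $Jz=(-y,x)$, and let $\beta$ be a smooth function supported in $|z|<1/2$ with $\beta(0)=1$. The system
\[
\dot z=\frac{(1-|z|^2)z-xy\,Jz}{1+|z|^2}+\chi_1Jz+\chi_2\,\beta(z)(1,0),\qquad\chi\in\R^2,
\]
satisfies (A1), (A2)$'$ and (A3), with $o=(1,0)$ and $B=\{x>0\}$. Antipodal points of the unit circle remain antipodal under every pulse.

\emph{The obstruction need not be a symmetry.} On $S^1\times\R$ consider
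\[
\dot\phi=-\sin2\phi+\chi_1,\qquad\dot x=-x+\cos\phi+\chi_2,\qquad\chi\in\R^2.
\]
A diffeomorphism commuting with all the flows is a translation that preserves $F$, so it is the identity. The projection to $\phi$ is proximal, and $\phi\mapsto2\phi$ is a double covering of a system in which all pairs are proximal. Hence $\theta=1/2$.

We do not know whether forward completeness can replace (A3) in Theorem \ref{thA}.

\end{document}
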